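\documentclass[aps,secnumarabic,nobalancelastpage,amsmath,amssymb,nofootinbib]{revtex4}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{The Inverse of a Nearly-banded Hermitian Matrix with Analytic Diagonal Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inverse of a nearly-banded Hermitian matrix is shown to be nearly banded once independent noise is added to the diagonal. The matrix is arbitrary apart from a bound $A(1+|x-y|)^{-\alpha}$ on its entries, with $\alpha>1$. The noise has a common positive density, analytic and integrable in a strip; a Gaussian of any variance qualifies. Each entry of the inverse is then $O((1+|x-y|)^{-\alpha})$ in probability, uniformly in the size, and each column is concentrated near the diagonal. The concentration fails at $\alpha=1$. The theorem is then extended to $\ell^2(\mathbb Z)$, where it gives Anderson localization at all energies.
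\end{abstract}

\maketitle

\section{Introduction}
The Nullity Theorem implies that the off-diagonal blocks of the inverse of a banded matrix have low rank \cite{Strang}. Lang \cite{Lang} estimated how much of this survives for a nearly-banded matrix, with long-range tight-binding Hamiltonians as the motivating example. That estimate requires well-conditioned diagonal blocks. Jaffard's theorem \cite{Jaffard}, that decay of order $|x-y|^{-\alpha}$ with $\alpha>1$ passes to the inverse, likewise requires a bound on the norm of the inverse. At an energy inside the spectrum, there is no such bound independent of the size.

This paper treats that case. Roughly speaking, Jaffard's conclusion holds in probability for \emph{every} Hermitian matrix with this decay, however ill-conditioned, after an arbitrarily weak random perturbation of its diagonal (Theorem \ref{main}). The perturbations must be independent, with a common positive density that is analytic and integrable in a strip. No translation invariance, smoothness or randomness is asked of the other entries.

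At the end we pass to operators on $\ell^2(\mathbb Z)$. Under the same hypotheses the spectrum is pure point, the eigenvectors decay, and wave packets of bounded energy stay near their starting point (Theorem \ref{infinite}).

Localization at every disorder strength is classical for tridiagonal matrices \cite{KS}. For $\alpha>1$, Aizenman and Molchanov \cite{AM} proved it at large disorder. Yeung and Oono \cite{YO} conjectured from numerical evidence that long-range chains are localized as well. Simon and Spencer \cite{SS} used high potential barriers to exclude absolutely continuous spectrum, and Jak\v{s}i\'c and Molchanov \cite{JM} obtained localization for sufficiently fast power decay. The closest result is due to Jiang and Shi \cite{JS}, who prove localization at every disorder strength for power-law hopping with $\alpha>3/2$, under their own assumptions on the potential. Below $3/2$, weak disorder is perturbatively irrelevant at a band edge, and extended states have been predicted there \cite{Rod}. For our class of densities we reach $\alpha>1$. This is the threshold predicted for independent random off-diagonal entries \cite{MFDQS} (see \cite{FYY} for lower bounds on the localization length in that model), and we obtain it for the worst deterministic ones.

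The main new ingredient is Theorem \ref{wegner}. For a Hermitian matrix with bounded absolute row sums and the same diagonal noise, it bounds the mean spectral density of any unit vector on $r$ sites by $C_\ep r^\ep$. Wegner's estimate \cite{Wegner} gives only $Cr$. Bounds independent of $r$ are known for Cauchy noise \cite{Lloyd} and for full Gaussian matrix perturbations \cite{APSSS}. We borrow the contour shift for analytic densities from \cite{CFS}, the barriers from \cite{SS,JM,JS}, and the idea of an induction on scales from \cite{FS}.

\section{The nullity theorem}
We recall the classical statement \cite{Strang}.
\begin{thm}
If $\begin{pmatrix}*&B\\ *&*\end{pmatrix}^{-1}=\begin{pmatrix}*&C\\ *&*\end{pmatrix}$ with conformal partitions, then $B$ and $C$ have the same nullity.
\end{thm}

We will use an explicit formula for the resulting low rank blocks. Let $\Lambda\subset\mathbb Z$ be a finite interval. Let $K=T+V$ be a matrix on $\Lambda$, with $T$ Hermitian and $V=\mathrm{diag}(v_x)$ real, and let $G=K^{-1}$. Given integers $c$ and $R\geq1$, divide $\Lambda$ into
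\[\Lambda_1=\{u<c-R\},\qquad S=\{|u-c|\leq R\},\qquad \Lambda_2=\{u>c+R\},\]
with coordinate projections $P_1,P_S,P_2$. Let $G_1,G_2,G'$ be the inverses of the restrictions of $K$ to $\Lambda_1$, $\Lambda_2$ and $\Lambda_1\cup\Lambda_2$, extended by zeros. Let $G_S,K_S$ be the restrictions of $G,K$ to $S$, and put $W=(P_1+P_2)TP_S$. If $X=P_1X$ and $Y=P_2Y$, block elimination gives
\begin{equation}\label{schur}
X^*GY=X^*G'Y+X^*G'W\,G_S\,W^*G'Y,\qquad G_S=(K_S-W^*G'W)^{-1}.
\end{equation}
If $K$ has bandwidth $2R+1$, the term $X^*G'Y$ vanishes, so the block has rank at most $2R+1$. We need to control both terms when $K$ is only nearly banded.

Our hypotheses are the following.
\begin{itemize}
\item[(T)] $T$ is deterministic and Hermitian. For some $A$ and some $\beta>1/2$,
\[\Big(\sum_{y:\,|y-x|\geq L}|T_{xy}|^2\Big)^{1/2}\leq A(1+L)^{-\beta}\qquad\text{for all $x$ and all $L\geq0$.}\]
\item[(V)] The $v_x$ are independent with a common density $\rho$, positive on $\mathbb R$. For some $h>0$, $\rho$ extends holomorphically to $|\im z|<2h$, and $\sup_{|b|<2h}\int|\rho(v+ib)|\,dv<\infty$.
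\end{itemize}
The bound $|T_{xy}|\leq A(1+|x-y|)^{-\alpha}$ with $\alpha>1$ implies (T) with $\beta=\alpha-1/2$ and another constant. In turn (T) implies $\sum_y|T_{xy}|\leq A_1$ for some $A_1=A_1(A,\beta)$.

The Gaussian, Cauchy, Student and logistic densities of any width satisfy (V). By Cauchy's formula, all derivatives of $\rho$ are bounded and integrable on the lines $\im z=b$, uniformly for $|b|\leq h$. Hence
\begin{equation}\label{tv}
\int|\rho(v-ib)|\,dv\leq1+Cb\qquad(0\leq b\leq h).
\end{equation}
All principal submatrices of $K$ are invertible almost surely.

Constants $C,\kappa>0$ may change from line to line. They depend on $A$, $\rho$ and the fixed exponents, but never on $\Lambda$ or on the particular $T$. For nonnegative random variables we write
\[\xi\preceq\zeta\qquad\text{if}\qquad\PP(\xi>t\zeta)\leq Ct^{-\kappa}\ \text{ for all }t\geq1.\]
This relation is transitive and respects sums and products. If $\xi_j\preceq2^{-\delta j}$ uniformly in $j\geq0$, with $\delta>0$, a union bound gives $\sum_j\xi_j\preceq1$. The relation holds \emph{on an event} if it holds after multiplying $\xi$ by the indicator of that event. The Frobenius norm is denoted by $\|\cdot\|_F$.

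\section{The averaged inverse}
The Cauchy transform of a function $g$ is $\mathcal Cg(z)=\int g(v)(v-z)^{-1}dv$. We first split $\rho$ into two pieces whose transforms nearly vanish on opposite half-discs.

\begin{lem}\label{split}
Assume (V), and fix $0<\ep\leq1/4$ and $C_0\geq1$. For every $r\geq2$ there are smooth complex functions with $g_1+g_2=\rho$ such that
\[|g_j|^2\leq Cr^{2\ep}\rho,\qquad\|g_j^{(k)}\|_{L^1}\leq C_kr^\ep\quad(k\geq0),\]
and
\[|\mathcal Cg_1(z)|+|\mathcal C\bar g_2(z)|\leq Cr^{-2}\qquad(|z|\leq C_0,\ \im z>0).\]
The constants do not depend on $r$.
\end{lem}
\begin{proof}
Let $\rho_-$ be the projection of $\rho$ on the Hardy space $H^2$ of the lower half-plane. It is smooth. Moreover $\mathcal C\rho_-=0$ in the upper half-plane and $\mathcal C\rho_-=\mathcal C\rho$ in the lower one. We will replace $\rho_-$ by a function of compact support.

Let $M\geq2C_0$. Let $\chi$ be a smooth compactly supported cutoff, with $0\leq\chi\leq1$ and $\chi=1$ on $[-M,M]$. For $|z|<M$,
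\[\mathcal C((1-\chi)\rho_-)(z)=\sum_ka_kz^k,\qquad|a_k|\leq CM^{-k}.\]
Fix a smooth $b\geq0$ supported in $[1,4]$ and equal to $1$ on $[2,3]$. We seek
\[q(v)=b(v/M)\sum_{j<n}c_j(M/v)^j\]
such that $\mathcal Cq$ has the Taylor coefficients $a_k$ for $k<n$. This is the linear system
\[\sum_{j<n}c_j\int b(u)u^{-j-k-1}du=M^ka_k\qquad(0\leq k<n).\]
The quadratic form of its matrix dominates a constant times $\int_{1/3}^{1/2}|\sum c_jw^j|^2dw$. Expansion in the Legendre polynomials of that interval shows that the inverse matrix grows at most exponentially in $n$. So there is an absolute constant $D\geq2$ with $\sup|q^{(k)}|\leq C_kD^n$ for every $k$.

Put $g_1=\chi\rho_-+q$ and $g_2=\rho-g_1$. The $k$th Taylor coefficient of $\mathcal C(g_1-\rho_-)$ vanishes for $k<n$, and is at most $CD^nM^{-k}$ in modulus otherwise. Therefore
\[|\mathcal C(g_1-\rho_-)(z)|\leq C(DC_0/M)^n\qquad(|z|\leq C_0).\]
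Choose $n=\lceil\ep\log r/\log D\rceil$ and $M=C_0D^{1+2/\ep}$. The right side is then at most $Cr^{-2}$. This bounds $\mathcal Cg_1$ on the upper half-disc and $\mathcal Cg_2$ on the lower one, as required. Since $M$ is independent of $r$, the support of $g_1$ lies in a fixed compact set, on which $\rho$ is bounded below. The remaining bounds follow from $D^n\leq Dr^\ep$.
\end{proof}

The next theorem uses no ordering of the indices.

\begin{thm}\label{wegner}
Let $T$ be a finite Hermitian matrix with $\sum_y|T_{xy}|\leq A_1$ for all $x$, and let $V$ satisfy (V). Let $\Gamma$ be a deterministic positive definite diagonal matrix, and let $f$ be a deterministic vector with at most $r$ nonzero coordinates. Then for every $\ep>0$,
\[\E\,\im\langle f,(T+V-i\Gamma)^{-1}f\rangle\leq C(\rho,A_1,\ep)\,r^\ep\|f\|^2.\]
\end{thm}
\begin{proof}
It suffices to obtain $r^{3\ep}$ for $\ep\leq1/4$ and $r\geq2$. In this proof $G=(T+V-i\Gamma)^{-1}$ and $\im G=(G-G^*)/2i$. We have
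\begin{equation}\label{ward}
\im G=G^*\Gamma G=G\Gamma G^*\geq0,\qquad\|\Gamma^{1/2}G\Gamma^{1/2}\|\leq1.
\end{equation}
The second bound handles the part of $f$ on which $\Gamma_{xx}>1$. By positivity we may thus assume that $\Gamma_{xx}\leq1$ on the support of $f$.

Let $G^{(x)}$ be the inverse with the site $x$ deleted, and let $t_x$ be column $x$ of $T$ without its diagonal entry. For $y\neq x$,
\begin{equation}\label{onesite}
G_{xx}=\frac1{v_x-\Sigma},\qquad G_{xy}=-\frac{t_x^*G^{(x)}e_y}{v_x-\Sigma},\qquad\Sigma=-T_{xx}+i\Gamma_{xx}+t_x^*G^{(x)}t_x.
\end{equation}
Here $\Sigma$ does not depend on $v_x$, and $\im\Sigma>0$. In particular $\int\im G_{xx}\,dv_x=\pi$.

Apply Lemma \ref{split} with $C_0=A_1+2+A_1^2/h$, and put $\Xi_j=\mathrm{diag}(g_j(v_x)/\rho(v_x))$. Since $\Xi_1+\Xi_2=I$ and $\im G\geq0$,
\[\E\,\im G\leq2Q_1+2Q_2,\qquad Q_j=\E\,\Xi_j^*(\im G)\Xi_j=\im\E\,\Xi_j^*G\,\Xi_j.\]
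The diagonal entries of $Q_j$ are at most $\pi\sup|g_j|^2/\rho\leq Cr^{2\ep}$. By positivity, all its entries obey this bound.

Let $\tau=r^{-\ep}$. Each row of $T$ has at most $Cr^\ep$ entries with $|T_{xy}|^2>\tau$. By the Schur test, it is therefore enough to prove
\begin{equation}\label{offdiag}
|\E(\Xi_j^*G\,\Xi_j)_{xy}|\leq C/r
\end{equation}
for distinct $x,y$ in the support of $f$ with $|T_{xy}|^2\leq\tau$. We take $j=2$. The case $j=1$ follows in the same way after transposition, with the roles of $x$ and $y$ exchanged.

The expectation in \eqref{offdiag} equals $\int g_2(w)F(w)\,dw$, where
\[F(w)=\int\bar g_2(v_x)\,G_{xy}\big|_{v_y=w}\;dv_x\prod_{u\neq x,y}\rho(v_u)\,dv_u.\]
This function is bounded and holomorphic on the closed lower half-plane. If $\im w=-t<0$, then $t|G_{xy}|^2\leq\im G_{xx}$ by \eqref{ward}. The Cauchy--Schwarz inequality in $v_x$ gives
\begin{equation}\label{rough}
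|F(w)|\leq Cr^\ep t^{-1/2}.
\end{equation}

On the line $\im w=-\tau$ we can do much better. For each $u\neq x,y$, move the contour of $v_u$ down by $b_u=h|T_{xu}|/A_1$. Since $\sum b_u\leq h$, the resulting complex product measure has bounded total variation by \eqref{tv}. The shift adds $b_u$ to $\Gamma_{uu}$, while $\Gamma_{yy}$ has been increased by $\tau$. Thus \eqref{ward}, applied to $G^{(x)}$, gives
\[|t_x^*G^{(x)}t_x|\leq A_1^2/h+1,\qquad|t_x^*G^{(x)}e_y|\leq C\tau^{-1/2}.\]
In particular $|\Sigma|\leq C_0$ everywhere on the new contours. By \eqref{onesite}, the integral over $v_x$ is $-t_x^*G^{(x)}e_y\,\mathcal C\bar g_2(\Sigma)$. Hence
\begin{equation}\label{fine}
|F(w)|\leq C\tau^{-1/2}r^{-2}\qquad(\im w=-\tau).
\end{equation}

Finally let $\Phi(t)=\int g_2(w)F(w-it)\,dw$. Integration by parts gives $|\Phi^{(k)}(t)|\leq C_kr^\ep\sup_{w\in\mathbb R}|F(w-it)|$. Taylor's formula at $\tau$, together with \eqref{rough} and \eqref{fine}, yields
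\[|\Phi(0)|\leq\sum_{k<N}|\Phi^{(k)}(\tau)|+\int_0^\tau t^{N-1}|\Phi^{(N)}(t)|\,dt\leq C_N\big(r^{2\ep-2}+r^{2\ep}\tau^{N-1/2}\big).\]
Taking $N\geq3+1/\ep$ proves \eqref{offdiag}.
\end{proof}

We now return to $G=K^{-1}$, and assume (T) and (V) from here on. Let $d_a(u)=1+|u-a|$, regarded also as a diagonal matrix. A \emph{probe} is a matrix with rows indexed by $\Lambda$ and any number of columns. Its support is the set of its nonzero rows. For a fixed $\ep>0$ we put
\[[X]=\min_{a\in\mathbb Z}\|d_a^\ep X\|_F.\]

\begin{cor}\label{generic}
Let $d=\min(d_a,d_{a'})$ with $a,a'\in\mathbb Z$. There is a factorization $G=ZJZ^*$, with $Z$ invertible and $J$ Hermitian and unitary, such that $\|Z^*X\|_F\preceq\|d^\ep X\|_F$ for every deterministic probe $X$. Moreover, for deterministic probes $X,Y$,
\begin{equation}\label{apriori}
\PP\big(\|X^*GY\|_F>t[X][Y]\big)\leq Ct^{-1/2}.
\end{equation}
\end{cor}
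\begin{proof}
Put $M=d^{-1}Gd^{-1}$, $Z=d|M|^{1/2}$ and $J=\operatorname{sgn}M$. Wegner's estimate \cite{Wegner} concerns a Hermitian matrix whose only random entries are independent diagonal ones, with densities $\rho_x$. It bounds the mean number of eigenvalues in an interval $I$ by $|I|\sum_x\sup\rho_x$. Applied to $M^{-1}=dKd$, it gives
\[\PP(\|M\|>t)\leq Ct^{-1}\sum_ud(u)^{-2}\leq C/t.\]

Let $t\geq1$. If $0<|\mu|\leq t$, then $\int_{1/t}^\infty(\mu^{-2}+\gamma^2)^{-1}d\gamma\geq\pi|\mu|/4$. So on the event $\|M\|\leq t$,
\[ZZ^*\leq Q:=\frac4\pi\int_{1/t}^\infty\im(K-i\gamma d^{-2})^{-1}\frac{d\gamma}\gamma.\]
Let $f$ be supported on the shell $2^j\leq d<2^{j+1}$. Use Theorem \ref{wegner} for $\gamma\leq4^j$ and \eqref{ward} for larger $\gamma$. This gives
\[\E\langle f,Qf\rangle\leq C(j+1)2^{j\ep}\log(2t)\|f\|^2.\]
Since $(\E\langle f,Qf\rangle)^{1/2}$ is a seminorm, summing over shells gives $\E\langle f,Qf\rangle\leq C\log(2t)\|d^\ep f\|^2$ for every $f$. Sum over the columns of $X$ and apply Markov's inequality to obtain
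\[\PP(\|Z^*X\|_F>t\|d^\ep X\|_F)\leq C/t.\]
For \eqref{apriori}, let $a,a'$ attain $[X],[Y]$, and use $\|X^*GY\|_F\leq\|Z^*X\|_F\|Z^*Y\|_F$.
\end{proof}

All our constants are uniform in the probes. By conditioning, the bounds therefore apply to random probes that are independent of the matrix being inverted.

\section{The main theorem}
A first attempt would treat $P_1TP_2$ by a Neumann series. If the entries decay like $|x-y|^{-\alpha}$, this block has norm up to $R^{1-\alpha}$. But the inverse on a window of $R$ sites can have norm of order $R$, so the attempt works only for $\alpha>2$. Corollary \ref{generic} removes almost all of this factor $R$.

Fix $0<\ep\leq1/4$ so small that $\eta=\beta-\frac12-2\ep$ is positive, and put
\[\theta_*=\beta-\ep=\tfrac12+\ep+\eta.\]
Take $c,R$ as in Section 2. Let $d=d_c$ and $B_i=P_iT(I-P_i)$. For $L\geq2R$, let $\Pi$ be the projection on $\{|u-c|>L\}$. Then
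\begin{equation}\label{rows}
\text{row $u$ of $\Pi B_id^\ep$ has norm at most }Cd(u)^{-\theta_*},
\end{equation}
and
\begin{equation}\label{hs}
\|d^\ep P_1TP_2d^\ep\|_F\leq CR^{-\eta},\qquad\|d^\ep\Pi B_id^\ep\|_F\leq CL^{-\eta},\qquad\|d^\ep B_id^\ep\|_F\leq CR.
\end{equation}
Indeed, (T) gives $\sum_{|w-u|\geq\ell}|T_{uw}|^2(1+|u-w|)^{2\ep}\leq C(1+\ell)^{-2\theta_*}$. A nonzero entry $(u,w)$ of $P_1TP_2$ or of $\Pi B_i$ has $|w-c|\leq|u-w|$ and $|u-c|\leq2|u-w|$. This proves the first three bounds. For the last, use $d(w)\leq d(u)(1+|u-w|)$ in the rows with $|u-c|\leq2R$.

For deterministic probes $X=P_1X$ and $Y=P_2Y$, define
\[U_1=P_2TG_1X,\qquad U_2=P_1TG_2Y,\qquad b_1=\|d^\ep B_1^*G_1X\|_F,\qquad b_2=\|d^\ep B_2^*G_2Y\|_F,\]
and
\[\Delta=X^*G_1TG_2Y=U_1^*G_2Y=X^*G_1U_2.\]
Thus $b_i$ measures the residual left by solving on $\Lambda_i$ alone, and $\|d^\ep U_i\|_F\leq b_i$. The triple $(G_1,U_1,b_1)$ is independent of $(G_2,U_2,b_2)$.

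\begin{lem}\label{cut}
There is an event $\Omega$, determined by the $v_u$ outside $S$, with $\PP(\Omega^c)\leq CR^{-\kappa}$, on which
\begin{equation}\label{factor}
\|X^*GY+\Delta\|_F\preceq R^4b_1b_2.
\end{equation}
If $[X],[Y]\leq1$, then on $\Omega$ we also have
\begin{equation}\label{outside}
\|X^*G'Y\|_F\preceq R^{-\eta},\qquad\|W^*G'X\|_F+\|W^*G'Y\|_F+\|W^*G'W\|_F\preceq R^2.
\end{equation}
\end{lem}
\begin{proof}
Write $G_i=Z_iJ_iZ_i^*$ by Corollary \ref{generic}, with the weight $d$. Put $Z=Z_1\oplus Z_2$ and $J=J_1\oplus J_2$. Since the two sides are independent, we can apply the corollary twice:
\[\|Z_1^*TZ_2\|_F\preceq\|d^\ep P_1TZ_2\|_F\preceq\|d^\ep P_1TP_2d^\ep\|_F\leq CR^{-\eta}.\]
So $\Omega=\{\|Z_1^*TZ_2\|_F\leq1/2\}$ has the stated probability. On $\Omega$,
\[G'=ZNZ^*,\qquad N=\big(J+Z^*(P_1TP_2+P_2TP_1)Z\big)^{-1},\qquad\|N\|\leq2.\]

The resolvent identity gives $G'X=G_1X-G'U_1$ and $G'Y=G_2Y-G'U_2$. Hence
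\[X^*G'Y=-\Delta+U_1^*G'U_2,\qquad W^*G'Y=P_STG_2Y-W^*G'U_2.\]
Now $Z^*U_1=Z_2^*U_1$, and $U_1$ is independent of $Z_2$. The same holds with the sides exchanged, so $\|Z^*U_i\|_F\preceq\|d^\ep U_i\|_F\leq b_i$. Also $\|Z^*W\|_F\preceq R$. On $\Omega$ we therefore have
\[\|U_1^*G'U_2\|_F\preceq b_1b_2,\quad\|W^*G'X\|_F\preceq Rb_1,\quad\|W^*G'Y\|_F\preceq Rb_2,\quad\|W^*G'W\|_F\preceq R^2.\]
By \eqref{apriori}, $\|G_S\|\preceq[P_S]^2\leq CR^2$. Substitution in \eqref{schur} proves \eqref{factor}.

If $[X],[Y]\leq1$, then \eqref{apriori} and \eqref{hs} give $b_i\preceq R$ and $\|d^\ep U_i\|_F\preceq R^{-\eta}$. Also $\|\Delta\|_F\preceq\|d^\ep U_2\|_F$. These bounds prove \eqref{outside}.
\end{proof}

Call two probes \emph{$L$-separated} if the support of one lies to the left of the support of the other, at distance at least $L$.

\begin{lem}\label{power}
There is $\theta_0>0$ such that $\|X^*GY\|_F\preceq L^{-\theta_0}[X][Y]$ for all $L\geq1$ and all deterministic $L$-separated probes.
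\end{lem}
\begin{proof}
Normalize so that $[X],[Y]\leq1$, with $X$ on the left. By \eqref{factor}, there is $0<\kappa_0\leq1$ such that
\begin{equation}\label{except}
\PP\big(\|X^*GY\|_F>\|\Delta\|_F+R^5b_1b_2\big)\leq CR^{-\kappa_0}.
\end{equation}
Put $s=\kappa_0/42$. Let $\phi(L)$ be the supremum of $\E\|X^*GY\|_F^s$ over all $\Lambda$, all $T$ satisfying (T) with the given $A,\beta$, and all normalized $L$-separated probes. By \eqref{apriori}, the corresponding moments of order $2s$ are uniformly bounded.

We first show that $\phi(L)\to0$. Let $\delta>0$. By \eqref{outside}, we can choose $R$ and then $M_1$ with the following property. For any stretch $S$ of $2R+1$ sites between the probes, with probability at least $1-\delta$,
\[\|X^*G'Y\|_F\leq\delta,\qquad\|W^*G'X\|_F+\|W^*G'Y\|_F+\|W^*G'W\|_F\leq M_1.\]
Call $S$ \emph{good} if this happens. Call it a \emph{barrier} if $|v_u|\geq A_1+M_1+M_1^2/\delta$ for all $u\in S$. These two events are independent, and the second has a fixed probability $p>0$. If $S$ is a good barrier, then \eqref{schur} gives $\|G_S\|\leq\delta/M_1^2$ and $\|X^*GY\|_F\leq2\delta$.

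Place $n$ disjoint stretches between the probes. The number of barriers is binomial with mean $np$, while the number of barriers that are not good has mean at most $np\delta$. By the inequalities of Chebyshev and Markov, a good barrier exists except with probability $4/(np)+2\delta$. Thus $\|X^*GY\|_F\to0$ in probability, uniformly, as $L\to\infty$. The bound on moments of order $2s$ gives $\phi(L)\to0$.

Next we show that the decay improves itself. Put $\sigma=\min(\eta s/2,\kappa_0/6)$ and $a(L)=\phi(L)+L^{-\sigma}$. Let $X,Y$ be $8L$-separated, with $L$ an integer. Choose $c$ between them at distance at least $4L$ from both, and let $R\leq L/2$.

The probe $(I-\Pi)B_1d^\ep$ is $L$-separated from $X$, and $[\Pi B_1d^\ep]\leq CL^{-\eta}$. The same holds on the right. So
\[\E b_i^s\leq CR^s\phi(L)+CL^{-\eta s}\leq CR^sa(L).\]
To estimate $\Delta=X^*G_1U_2$, condition on $U_2$. The probe $(I-\Pi)U_2$ is $L$-separated from $X$, with $[(I-\Pi)U_2]\leq b_2$. By \eqref{apriori} and \eqref{hs}, the other part satisfies $\E\|d^\ep\Pi U_2\|_F^s\leq CL^{-\eta s}$. Hence
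\[\E\|\Delta\|_F^s\leq\phi(L)\,\E b_2^s+CL^{-\eta s}\leq CR^sa(L)^2.\]
Use the independence of $b_1,b_2$, and apply the Cauchy--Schwarz inequality on the exceptional event in \eqref{except}. We obtain
\[\phi(8L)\leq CR^{7s}a(L)^2+CR^{-\kappa_0/2}.\]

For large $L$ we have $a(L)\leq1$, and $R=\lceil a(L)^{-3/\kappa_0}\rceil\leq\sqrt L+1$ is permitted. This choice gives
\[a(8L)\leq Ca(L)^{3/2}+8^{-\sigma}a(L).\]
Since $a(L)\to0$, the sequence $a(8^j)$ eventually decreases geometrically. As $\phi$ is nonincreasing, it decays like a power of $L$. Markov's inequality finishes the proof.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
Assume (T) and (V), and let $G=(T+V)^{-1}$ on a finite interval $\Lambda$.
\begin{itemize}
\item[(i)] For every $0<\theta<\beta-1/2$ there are $C,\kappa>0$ such that, for all $x\in\Lambda$, $L\geq0$ and $t\geq1$,
\[\PP\Big(\Big(\sum_{|y-x|\geq L}|G_{xy}|^2\Big)^{1/2}>t(1+L)^{-\theta}\Big)\leq Ct^{-\kappa}.\]
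\item[(ii)] If $|T_{xy}|\leq A(1+|x-y|)^{-\alpha}$ for all $x,y$, with $\alpha>1$, there are $C,\kappa>0$ such that, for all $x,y\in\Lambda$ and $t\geq1$,
\[\PP\big(|G_{xy}|>t(1+|x-y|)^{-\alpha}\big)\leq Ct^{-\kappa}.\]
\end{itemize}
The constants depend only on $A,\rho,\beta,\theta$ in (i), and on $A,\rho,\alpha$ in (ii).
\end{thm}
\begin{proof}
We begin by removing the parameter $R$ from Lemma \ref{cut}. Let $L\geq2$. Let $X,Y$ satisfy $[X],[Y]\leq1$ and lie to the left and right of $c$, at distance at least $4L$ from it. For a fixed $m>0$, we claim that
\begin{equation}\label{rule}
\|\Delta\|_F+b_1b_2\preceq R^2L^{-m}\ \text{ uniformly in }1\leq R\leq L/2\quad\Longrightarrow\quad\|X^*GY\|_F\preceq L^{-m}.
\end{equation}
Indeed, the lemma bounds $\PP(\|X^*GY\|_F>tL^{-m})$ by $CR^{-\kappa}+C(t/R^6)^{-\kappa}$. Take $R=\lfloor t^{1/(12+2m)}\rfloor$ if this is at most $L/2$. Otherwise $tL^{-m}\geq2^{-m}\sqrt t$, and \eqref{apriori} suffices.

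Now consider the following statement about all matrices under consideration:
\[\mathcal P(\nu):\qquad\|e_x^*GY\|\preceq(1+\ell)^{-\nu}[Y]\quad\text{whenever $Y$ is supported at distance at least $\ell$ from $x$.}\]
It holds for $\nu=0$ by \eqref{apriori}. We may assume that $\theta_0\leq\eta/2$ in Lemma \ref{power}. Suppose that $\mathcal P(\nu)$ holds with $0\leq\nu\leq\theta_*$. We will prove $\mathcal P(\nu')$ for $\nu'=\min(\nu+\theta_0,\theta_*)$.

First, let $x\in\Lambda_1$, and let $Q$ be a deterministic probe on $\Lambda_1$ whose row $u$ has norm at most $q(1+d(u)/L)^{-\theta_*}$. Then
\begin{equation}\label{shells}
\|e_x^*G_1Q\|\preceq qL^{\theta_*-\nu'}.
\end{equation}
To see this, split the rows with $|u-x|<L$ into dyadic shells around $x$. By $\mathcal P(\nu)$, the shell of radius $r$ contributes $\preceq qr^{1/2+\ep-\nu}$, which is at most $Cqr^{-\eta/2}L^{\theta_*-\nu'}$. These contributions are summable. Since $[Q]\leq CqL^{1/2+\ep}$, the remaining rows contribute $\preceq qL^{1/2+\ep-\nu}\leq qL^{\theta_*-\nu'}$.

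To prove $\mathcal P(\nu')$, we may assume that $\ell\geq16$, that $[Y]\leq1$, and, by splitting and reflection, that $Y$ lies to the right of $x$. Put $L=\lfloor\ell/8\rfloor$, $c=x+4L$ and $X=e_x$. Split $B_id^\ep$ by $\Pi$ as before. For $b_1$ use $\mathcal P(\nu)$ on the near rows, and \eqref{rows} and \eqref{shells} on the far rows. For $b_2$ use Lemma \ref{power} and \eqref{hs}. This gives
\begin{equation}\label{residual}
b_1\preceq RL^{-\nu},\qquad b_2\preceq RL^{-\theta_0}.
\end{equation}
Conditioning on $U_1$ in $\Delta=U_1^*G_2Y$, we get
\[\|\Delta\|\preceq L^{-\theta_0}b_1+\|e_x^*G_1Q\|,\qquad Q=P_1TP_2\Pi d^\ep.\]
Here $[Q]\leq CL^{-\eta}$, so the part $(I-\Pi)Q$ contributes $\preceq L^{-\nu-\eta}$. The part $\Pi Q$ contributes $\preceq L^{-\nu'}$ by \eqref{rows} and \eqref{shells}. Thus $\|\Delta\|+b_1b_2\preceq R^2L^{-\nu'}$, and \eqref{rule} gives $\mathcal P(\nu')$.

After finitely many steps we reach $\mathcal P(\theta_*)$. Apply it to the coordinate projection on a dyadic shell of radius $r$ around $x$. The part of row $x$ of $G$ in that shell has norm $\preceq r^{1/2+\ep-\theta_*}=r^{-\eta}$. Summing over shells proves (i), since $\ep$ can be chosen with $\eta\geq\theta$.

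For (ii), take $\beta=\alpha-1/2$. Then $2\theta_*=\alpha+\eta>\alpha$ and $\theta_*<\alpha$. By \eqref{apriori} and symmetry we may assume that $y-x\geq16$. Put $L=\lfloor(y-x)/8\rfloor$, $c=x+4L$, $X=e_x$ and $Y=e_y$. The first bound in \eqref{residual} now holds on both sides with $\nu=\theta_*$, so $b_1b_2\preceq R^2L^{-\alpha}$.

In $\Delta=U_1^*G_2e_y$, the rows of $U_1$ at distance at least $L$ from $y$ contribute $\preceq L^{-\theta_*}b_1\preceq RL^{-\alpha}$. Split the other rows into dyadic shells around $y$, and let $\Pi_r$ project on the shell of radius $r$. Row $u$ of $P_1T\Pi_r$ has norm at most $Cr^{1/2}(L+d(u))^{-\alpha}$. So \eqref{shells} gives $\|\Pi_rU_1\|\preceq r^{1/2}L^{-\alpha}$. By $\mathcal P(\theta_*)$, this shell contributes $\preceq r^{-\eta}L^{-\alpha}$ to $\Delta$. Therefore $|\Delta|\preceq RL^{-\alpha}$, and \eqref{rule} completes the proof.
\end{proof}

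The exponents cannot be increased. On $\Lambda=\{0,\dots,n\}$, let $T_{0y}=T_{y0}=y^{-\alpha}$ for $y\geq1$, where $\alpha\geq1$, and let all other entries vanish. Then
\[G_{0y}=-\frac{y^{-\alpha}G_{00}}{v_y},\qquad\frac1{G_{00}}=v_0-\sum_{y\geq1}\frac{y^{-2\alpha}}{v_y}.\]
The second quantity is bounded in probability, uniformly in $n$. So $|G_{0y}|$ is at least of order $y^{-\alpha}$. The least $|v_y|$ with $L\leq y<2L$ is of order $1/L$, so for $n\geq2L$ the tail in (i) is at least of order $L^{1-\alpha}$. At $\alpha=1$ it does not tend to zero.

\section{Extension to Infinite Dimensions}
Let $T$ satisfy (T) on $\mathbb Z$. It is bounded on $\ell^2(\mathbb Z)$, so $H=T+V$ is self-adjoint and the finitely supported vectors form a core.

\begin{thm}\label{infinite}
Assume (T) and (V), and let $0<\theta<\beta-1/2$. Almost surely $H$ has an orthonormal basis of eigenvectors $\psi_k$, with simple eigenvalues $\lambda_k$, and
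\[\sum_y(1+|y|)^{2\theta}|\psi_k(y)|^2<\infty\qquad\text{for every $k$.}\]
For every bounded interval $I$ there are $C,\kappa>0$ such that, for all $x$ and all $L\geq1$,
\[\E\,\sup_{t\in\mathbb R}\sum_{|y-x|\geq L}|\langle e_y,e^{-itH}1_I(H)e_x\rangle|^2\leq CL^{-\kappa}.\]
\end{thm}
\begin{proof}
Fix $x$. Let $H_n$ be the restriction of $H$ to $[-n,n]$, and put
\[m(E)=\liminf_{n\to\infty}\|d_x^\theta(H_n-E)^{-1}e_x\|.\]
Apply Theorem \ref{main}(i) to $T-E$, with an exponent slightly larger than $\theta$, and sum over dyadic shells. By Fatou's lemma, there is $s>0$ such that $\E\,m(E)^s\leq C$ for all $E\in I$. In particular, almost surely $m(E)<\infty$ for Lebesgue almost every real $E$.

Suppose that $m(E)<\infty$. Strong resolvent convergence gives
\[\sup_{\gamma>0}\|(H-E-i\gamma)^{-1}e_x\|\leq m(E).\]
A weak limit of the finite solutions gives a vector $\varphi_E$ with $(H-E)\varphi_E=e_x$ and $\|d_x^\theta\varphi_E\|\leq m(E)$.

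Let $\mu_w$ be the spectral measure of $H^w=H+we_xe_x^*$ at $e_x$. We use two results of Simon and Wolff \cite{SW}. First, $\int\mu_w\,dw$ is Lebesgue measure. Second, if the supremum above is finite for almost every $E$, then $\mu_w$ is pure point for almost every $w$. Take $w=v_x'-v_x$, where $v_x'$ is an independent copy of $v_x$. Then $H^w$ has the law of $H$. Since $x$ is arbitrary, the spectrum is almost surely pure point.

By the first result, almost surely every atom $E$ of $\mu_w$ has $m(E)<\infty$ and is not an eigenvalue of $H$. An eigenvector $\psi$ of $H^w$ for such an $E$ satisfies $(H-E)\psi=-w\psi(x)e_x$, so it is a multiple of $\varphi_E$. This proves simplicity and decay.

Since $\langle(H-E)e_x,\varphi_E\rangle=1$, the normalized eigenvector obeys
\[\|d_x^\theta\psi\|\leq m(E)\|(H-E)e_x\|.\]
Condition on $|v_x|\leq1$. This event has positive probability, leaves the law of $H^w$ unchanged, and bounds the last norm for $E\in I$. Averaging over $w$ now gives
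\[\E\,\Theta\leq C\int_I\E\,m(E)^s\,dE\leq C,\qquad\text{where }\Theta=\sum_{\lambda_k\in I}|\psi_k(x)|^2\|d_x^\theta\psi_k\|^s.\]

Expand $e^{-itH}1_I(H)e_x$ in eigenvectors, and let $M\geq1$. The terms with $\|d_x^\theta\psi_k\|>M$ have total squared norm at most $M^{-s}\Theta$. Each of the other eigenvectors has most of its mass within distance $(2M)^{1/\theta}$ of $x$, so there are at most $CM^{1/\theta}$ of them. Each has norm at most $ML^{-\theta}$ on $\{|y-x|\geq L\}$. The choice $M^{1+1/\theta}=L^{\theta/2}$ finishes the proof.
\end{proof}

For example, the theorem applies to every fractional Laplacian $(-\Delta_{\mathbb Z})^a$ with $0<a<1$, whose entries decay with $\alpha=1+2a$. It also applies to every Toeplitz operator whose real symbol lies in a Sobolev space of order greater than $1/2$.

\section{Open Question}
Does Theorem \ref{main} hold for every bounded density, and in particular for the uniform one? Our proof does not cover this case. It uses (V) both to shift contours and to produce large diagonal entries, and Theorem \ref{wegner} relies on both. A proof for compactly supported densities would need a substitute for that theorem.

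Our exponent $\kappa$ is also small. At large disorder, the fractional moment bound of \cite{AM} gives (ii) for every $\kappa<1$. We do not know whether this persists at weak disorder.

\section{Conclusion}
We have studied the inverse of a nearly-banded Hermitian matrix without any assumption on its conditioning. If the entries decay like $|x-y|^{-\alpha}$ with $\alpha>1$, then independent diagonal noise satisfying (V), however weak, makes the inverse decay at the same rate in probability (Theorem \ref{main}). The proof combines the block formula behind the Nullity Theorem with a bound on the averaged inverse in every direction (Theorem \ref{wegner}). In infinite dimensions, the same hypotheses give localization at all energies.

\end{document}
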